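# The Optimal Tradeoff between Width and Miscoverage of Adaptive Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract**

A confidence band can adapt over Lipschitz classes only if it may miss the regression function somewhere. This paper determines how much it must miss. Given two such classes and a tolerance $\xi$, consider bands that miss each function of the rougher class on at most a fraction $\xi$ of the interval. Their smallest width over the smoother class is found up to a constant factor, uniformly in $\xi$. The answer is the same for relative excess mass, and a single band with finite sample coverage attains it for all smoothness levels up to any given order. The rate connects the impossibility theorem for uniform coverage to the doubling rule for $L_2$ balls through a sequence of regimes indexed by the even moments of the bias. In particular, no adaptive band has miscoverage as small as $n^{-1/8}$. The method also yields the exact Hausdorff dimension of the set of points at which adaptive confidence intervals must fail, and bands of widths $n^{-2/5}$ and $n^{-4/9}$ whose coverage rests on monotonicity or convexity alone.

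**Keywords:** Adaptive confidence band, excess mass, Hausdorff dimension, Hermite polynomials, lower bounds, moment matching, noncovered points, shape constraints.

**AMS subject classifications:** Primary 62G15; secondary 62G08, 62C20.

## 1 Introduction

Estimators of a regression function can adjust to its unknown smoothness, but confidence bands that cover the whole function cannot. Cai, Low and Ma (2014) showed that some adaptation is restored when the band may miss the function on a small set. The value of this relaxation depends on how small the set can be, and on how much width is needed to make it smaller. The present paper answers both questions.

Suppose that

$$y_i=f(t_i)+\sigma\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$

with independent standard normal errors. The noise level is known and is scaled to $\sigma=1$. Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The Lipschitz class $\Lambda(\beta,M)$ consists of the functions on $[0,1]$ with $|f^{(\lfloor\beta\rfloor)}(x)-f^{(\lfloor\beta\rfloor)}(y)|\le M|x-y|^{\beta-\lfloor\beta\rfloor}$.

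For a band $CB=[L(t),U(t)]$ and a class $\mathcal G$, put

$$w(CB,\mathcal G)=\sup_{f\in\mathcal G}E_f\int_0^1(U(t)-L(t))\,dt .$$

With $\mu$ denoting Lebesgue measure, the two measures of miscoverage introduced by Cai, Low and Ma (2014) are

$$NC(CB,f)=\mu\{t:f(t)\notin[L(t),U(t)]\},\qquad RE(CB,f)=\frac{\int_0^1\operatorname{dist}(f(t),[L(t),U(t)])\,dt}{\int_0^1(U(t)-L(t))\,dt}.$$

Fix $\alpha\in(0,1)$. A band has *tolerance* $\xi$ over a class $\mathcal F$ if, depending on the criterion,

$$\inf_{f\in\mathcal F}P_f\big(NC(CB,f)\le\xi\big)\ge1-\alpha \tag{2}$$

or

$$\inf_{f\in\mathcal F}P_f\big(RE(CB,f)\le\xi\big)\ge1-\alpha. \tag{3}$$

As in that paper, the minimum smoothness satisfies $\beta_0>1/4$. For $\beta>\beta_0$, let $W_n(\xi)$ be the infimum of $w(CB,\Lambda(\beta,M))$ over all bands with tolerance $\xi$ over $\Lambda(\beta_0,M_0)$. Our goal is to find the order of $W_n(\xi)$ as a function of both $n$ and $\xi$.

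### 1.1 The Two Extremes

When $\xi=0$, the additional smoothness does not improve the polynomial rate $n^{-\beta_0/(2\beta_0+1)}$. See Low (1997) and Genovese and Wasserman (2008). Full coverage can be reconciled with adaptation by removing functions from the model, as in Giné and Nickl (2010), Hoffmann and Nickl (2011) and Bull (2012).

A constant $\xi$ is close to the coverage notions of Wahba (1983) and Hall and Horowitz (2013). In this case Markov's inequality turns an $L_2$ confidence ball into a band, and such balls adapt when $\beta\le2\beta_0$. See Juditsky and Lambert-Lacroix (2003), Cai and Low (2006) and Robins and van der Vaart (2006).

Cai, Low and Ma (2014) attained the width $(\log n/n)^{\beta/(2\beta+1)}$ for all $\beta\in[\beta_0,2\beta_0]$. Their tolerances were of order $(\log n)^{-\beta_0/(8\beta_0+2)}$ in (2) and $(\log n)^{-\beta_0/(4\beta_0+1)}$ in (3), and they left the optimal orders open. To our knowledge, it has not been known whether a band of this width can have a polynomially small tolerance for any $\beta>\beta_0$.

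### 1.2 The Optimal Tradeoff

Throughout the paper $k$ denotes an even integer, and

$$N=n^{\frac1{2\beta+1}},\qquad N_0=n^{\frac1{2\beta_0+1}},\qquad \xi_0=N_0^{-1/2},\qquad \ell=\log(1/\xi).$$

The form of the answer is suggested by the following picture. Cut $[0,1]$ into $m$ cells and place bumps of height $\pm\rho$ on a fraction $\xi$ of them. The result has smoothness $\beta_0$ if $\rho\le m^{-\beta_0}$. A function of smoothness $\beta$ can carry bumps of height $m^{-\beta}$ on every cell. These small bumps can mask the moments of the large ones up to order $k+1$ if $\xi\rho^k\le m^{-k\beta}$. The moment of order $k+2$ is lost in the noise if $m\xi^2(n\rho^2/m)^{k+2}\le1$.

The largest height compatible with these three conditions is the solution $\rho_k$ of

$$\xi^2(n\rho^2)^{k+2}=m_k(\rho)^{k+1},\qquad m_k(\rho)=\min\big\{\rho^{-1/\beta_0},\,(\rho\,\xi^{1/k})^{-1/\beta}\big\}, \tag{4}$$

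where the second entry is omitted for $k=0$. To write it explicitly, set

$$u_k=\frac{k\beta}{k(2\beta+1)+1},\qquad e_k(b)=\frac{b}{(k+2)(2b+1)-1},$$

$$\rho_k'=N_0^{-\beta_0}\big(N_0\xi^2\big)^{-e_k(\beta_0)},\qquad \rho_k''=N^{-\beta}\big(N\xi^{1/u_k}\big)^{-e_k(\beta)}. \tag{5}$$

Then $\rho_0=\rho_0'=(n\xi)^{-2\beta_0/(4\beta_0+1)}$, and $\rho_k=\min(\rho_k',\rho_k'')$ for $k\ge2$. Define

$$R_n(\xi)=\begin{cases}\max\Big\{(\ell/n)^{\frac\beta{2\beta+1}},\ \sup_{k\ge0}\rho_k\Big\},&\xi\ge\xi_0,\\[2mm] \big(\log(e\xi_0/\xi)/n\big)^{\frac{\beta_0}{2\beta_0+1}},&\xi<\xi_0.\end{cases} \tag{6}$$

The main result, given by Theorems 1 and 4, is that under either criterion

$$W_n(\xi)\asymp R_n(\xi)\qquad\text{uniformly in }\ 1/n\le\xi\le1/8. \tag{7}$$

No logarithmic factor is lost. Smaller tolerances need no separate treatment, because our band for $\xi=1/n$ covers the entire function.

For $\beta<2\beta_0$, formula (7) shows that adaptation is free down to a tolerance $n^{-\tau}$ with an explicit $\tau>0$, and has a polynomial cost at any larger exponent. The expression for $\tau$ changes infinitely often as $\beta$ decreases to $\beta_0$, and $\tau$ is always less than $1/8$.

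### 1.3 Adaptive Procedure

The band treats each resolution level separately. A level is either kept, at the cost of its stochastic error, or dropped, at the cost of a confidence bound for its bias. That bound comes from an estimated even moment of the coefficients, whose order is selected from the data and may be as large as a multiple of $\log n$. The costs are added in a norm that controls both (2) and (3).

Several ingredients come from earlier work.

- Polynomial estimators and moment matching priors were developed for norm estimation by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). They were used for testing approximate null hypotheses by Ingster (2001) and Kania et al. (2025).
- The transition at $\xi_0$ is the sparse detection boundary of Ingster (1997) and Baraud (2002).
- Armstrong, Kolesár and Plagborg-Møller (2022) use moments of the bias to guarantee average coverage at a fixed level.

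The closest work between the two extremes of Section 1.1 is Carpentier (2013), on $L_p$ confidence balls. Converting such a ball to a band by Markov's inequality multiplies its radius by $\xi^{-1/p}$. For polynomially small $\xi$, this conversion therefore misses the adaptive rate at every fixed $p$.

### 1.4 Organization of the Paper

The band is constructed in Section 2. Section 3 gives its coverage and width, and then treats shape constraints and coverage at individual points. Matching lower bounds and the optimal tolerances appear in Section 4. Section 5 contains a discussion, and all proofs are in Section 6.

## 2 Construction of the Confidence Band

The inputs are $\alpha$, $\beta_0$, $M_0$, a tolerance $\xi\in[1/n,1/8]$, and an integer $D$ with $\beta_0\le D\le n$. The integer $D$ is the largest smoothness to be exploited. Put $\delta=\alpha/5$.

### 2.1 Multiresolution Preliminaries

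We use a discrete version of the piecewise polynomial bases of Alpert (1993). Let $J$ be the largest integer with $2^J\le n/D$. The cells of level $j$ are the intervals $((l-1)2^{-j},l2^{-j}]$, with $0$ added to the first. Let $V_j$ be the space of functions that are polynomials of degree less than $D$ on each such cell. Equip $V_J$ with the inner product $\langle g,h\rangle=\sum_ig(t_i)h(t_i)$.

For $1\le j\le J$, the orthogonal complement of $V_{j-1}$ in $V_j$ has dimension $p_j=D2^{j-1}$. It has an orthonormal basis $\{\psi_{jl}\}$ with $D$ elements supported on each cell of level $j-1$. Let $\{\psi_{0l}\}$ be an orthonormal basis of $V_0$, and put $p_0=D$. Write $I_{jl}$ for the cell supporting $\psi_{jl}$. The empirical coefficients are

$$z_{jl}=\sum_iy_i\psi_{jl}(t_i)=\theta_{jl}+\zeta_{jl},$$

where $\theta_{jl}=\langle f,\psi_{jl}\rangle$ and the $\zeta_{jl}$ are independent standard normal variables.

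Let $f_j$ be the projection of $f$ on $V_j$. There is a constant $\kappa=\kappa(D)$ such that, for $f\in\Lambda(\beta,M)$ with $\beta\le D$,

$$\|\psi_{jl}\|_\infty\le\kappa(2^j/n)^{1/2},\qquad \|f-f_j\|_\infty\le\kappa M2^{-j\beta},\qquad |\theta_{jl}|\le\kappa Mn^{1/2}2^{-j(\beta+1/2)}, \tag{8}$$

the last bound holding for $j\ge1$. See Section 6.1.1.

Errors will be measured in the norm

$$\|g\|_{(\xi)}=\sup_{\mu(A)=\xi}\frac1\xi\int_A|g|.$$

If $\|g\|_{(\xi)}\le w$, the set $\{|g|>w\}$ cannot contain a set of measure $\xi$. Therefore

$$\mu\{|g|>w\}<\xi\qquad\text{and}\qquad\int(|g|-w)_+\le\xi w. \tag{9}$$

For $x\in\mathbb R^{p_j}$, let $|x|_r=(p_j^{-1}\sum_l|x_l|^r)^{1/r}$. The step function

$$G_j[x]=\kappa(2^j/n)^{1/2}\sum_l|x_l|1_{I_{jl}}$$

dominates $|\sum_lx_l\psi_{jl}|$. With $\sigma_j=\kappa D(2^j/n)^{1/2}$, Hölder's inequality gives

$$\|G_j[x]\|_{L_r}\le\sigma_j|x|_r,\qquad\|G_j[x]\|_{(\xi)}\le\sigma_j\xi^{-1/r}|x|_r\qquad(r\ge1). \tag{10}$$

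### 2.2 Bounds for a Single Resolution Level

**The cost of keeping a level.** Put $s_j=6\delta^{-1/4}\sigma_j\sqrt\ell$.

**Proposition 1.** *With probability at least $1-3\delta$, $\|G_j[\zeta_j]\|_{(\xi)}\le s_j$ for all $0\le j\le J$.*

**The cost of dropping a level.** By (10), $\|G_j[\theta_j]\|_{(\xi)}$ is at most

$$\omega_j=\sigma_j\inf_{k\ge2}\xi^{-1/k}|\theta_j|_k .$$

Let $H_k$ be the monic Hermite polynomial for the standard normal weight. Then $T_{jk}=p_j^{-1}\sum_lH_k(z_{jl})$ is unbiased for $|\theta_j|_k^k$. Define

$$\hat\omega_j=9\sigma_j\min_{k\ge2}\ \xi^{-1/k}\max\big\{(T_{jk})_+^{1/k},\,c_{jk}\big\},\qquad c_{jk}=(65k)^{1/2}(\delta p_j)^{-1/(2k)}. \tag{11}$$

**Proposition 2.** *For every $f$, every $\xi\in(0,1]$ and $0<x\le\omega_j$,*

$$P_f(\hat\omega_j<x)\le\delta\,(x/\omega_j)^4 .$$

The decay in $x/\omega_j$ allows the levels to be combined without a multiplicity correction.

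### 2.3 The Data-Driven Band

The minimum smoothness supplies a third bound, $b_j=\kappa^2DM_02^{-j\beta_0}$ for $j\ge1$. Put $b_0=\infty$ and

$$\hat v_j=\min(s_j,b_j,\hat\omega_j).$$

Level $j$ is *kept* if $\hat v_j=s_j$, and is *dropped* otherwise. The band is

$$CB=[\hat f-\hat w,\ \hat f+\hat w],\qquad \hat f=\sum_{j\text{ kept}}\sum_lz_{jl}\psi_{jl},\qquad \hat w=2\sum_{j=0}^J\hat v_j+\kappa M_02^{-J\beta_0}. \tag{12}$$

Only orders $k=O(\log n)$ can affect $\hat v_j$, so the band can be computed in $O(n\log n)$ operations.

## 3 Performance of the Confidence Band

Constants below may depend on $\alpha,\beta_0,\beta,M_0,M$ and $D$, but not on $n$ or $\xi$. The same applies to the meaning of "large $n$".

### 3.1 Coverage and Width

**Theorem 1.** *Let $1/n\le\xi\le1/8$. The band (12) satisfies both (2) and (3) over $\bigcup_{\beta_0\le b\le D}\Lambda(b,M_0)$. If $\xi=1/n$, it covers the entire function with probability at least $1-\alpha$ over this class. For every $\beta\in(\beta_0,D]$ and $M>0$, and for large $n$,*

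$$w(CB,\Lambda(\beta,M))\le C\,R_n(\xi).$$

The coverage statement is nonasymptotic, and the band uses neither $\beta$ nor $M$.

### 3.2 Monotone and Convex Functions

The constants $\beta_0$ and $M_0$ are rarely known in practice. A shape constraint can replace both. Let $\mathcal F_1$ be the class of all nondecreasing functions on $[0,1]$, and let $\mathcal F_2$ be the class of all convex functions. For $\beta_0\in\{1,2\}$ and $\beta>\beta_0$, put

$$\mathcal G=\mathcal F_{\beta_0}\cap\Lambda(\beta_0,M)\cap\Lambda(\beta,M).$$

**Theorem 2.** *Let $\beta_0\in\{1,2\}$, $\beta>\beta_0$ and $\xi_0\le\xi\le1/8$. For large $n$ there is a band, not depending on $M$, that satisfies (2) over all of $\mathcal F_{\beta_0}$ and has $w(CB,\mathcal G)\le CR_n(\xi)$.*

**Remark 1.** For fixed $\xi$ and $\beta=2\beta_0$, the width is of order $n^{-2/5}$ under monotonicity and $n^{-4/9}$ under convexity. Smoothness affects only the width, and is not needed for coverage. Intervals that are valid at each point over these classes have lengths of order at least $n^{-1/3}$ and $n^{-2/5}$ when $f'$, respectively $f''$, is positive and continuous. See Cai, Low and Xia (2013), and Dümbgen (2003) for bands. Exponents analogous to ours occur in identity testing for shape constrained distributions (Diakonikolas, Kane and Nikishkin, 2015).

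### 3.3 Coverage at Individual Points

Adaptive intervals at a given point cannot be valid for all functions. One may instead fix the function and ask at how many points they fail.

In this subsection and in Section 4.3, $n$ runs through the powers of two and $\beta_0<\beta<2\beta_0$. Call a sequence of bands *$\beta$-adaptive* if, for every $M$,

$$\sup_{f\in\Lambda(\beta,M)}\ \sup_tE_f\big(U_n(t)-L_n(t)\big)=O\big((\log n/n)^{\beta/(2\beta+1)}\big).$$

Write $\operatorname{cov}(f,t)=\liminf_nP_f(L_n(t)\le f(t)\le U_n(t))$, and define

$$d^*=1-\gamma^*,\qquad\gamma^*=\min_{k\ge0}\max\left\{\frac{k\beta}{k(2\beta+1)+2},\ \frac{(k+2)\beta_0-(k+1)\beta}{2\beta}\right\}. \tag{13}$$

Note that $0<\gamma^*<\beta/(2\beta+1)$, so $1/2<d^*<1$.

**Theorem 3.** *For every $d>d^*$ there is a $\beta$-adaptive sequence of bands such that, for each $f\in\Lambda(\beta_0,M_0)$, the set $\{t:\operatorname{cov}(f,t)<1-\alpha\}$ has Hausdorff dimension at most $d$.*

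Thus, for every function in the class, adaptive intervals can be asymptotically valid at almost every point.

## 4 Lower Bounds

This section shows that the three preceding theorems are sharp. The bounds apply to all bands, including those of variable width.

### 4.1 Bounds for the Width

**Theorem 4.** *Let $1/n\le\xi\le1/8$, with $n$ large. If a band satisfies either (2) or (3) over $\Lambda(\beta_0,M_0)$, then for $\beta>\beta_0$,*

$$w\big(CB,\Lambda(\beta,M)\cap\Lambda(\beta_0,M_0)\big)\ge c\,R_n(\xi).$$

*If $\beta_0\in\{1,2\}$ and a band satisfies either criterion over $\mathcal F_{\beta_0}$, then $w(CB,\mathcal G)\ge cR_n(\xi)$.*

### 4.2 The Smallest Miscoverage of an Adaptive Band

Put $u_k'=\frac{k+2}2-\frac{(k+1)\beta}{2\beta_0}$ and

$$\tau=\frac1{2\beta+1}\min_{k\ge0}\max(u_k,u_k'). \tag{14}$$

**Corollary 1.** *Let $\beta_0<\beta<2\beta_0$. If $n^{-\tau}\le\xi\le1/8$, then*

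$$W_n(\xi)\asymp\big(\log(1/\xi)/n\big)^{\beta/(2\beta+1)}.$$

*If $\xi\le n^{-\tau'}$ for a fixed $\tau'>\tau$, then $W_n(\xi)$ exceeds $n^{-\beta/(2\beta+1)}$ by a positive power of $n$.*

**Remark 2.** Since $u_k$ increases to $\beta/(2\beta+1)$ and $u_k'\to-\infty$,

$$\tau<\frac{\beta}{(2\beta+1)^2}\le\frac18 .$$

A band with tolerance $n^{-1/8}$ over $\Lambda(\beta_0,M_0)$ is therefore polynomially too wide on every smoother class. For $\beta\ge2\beta_0$ this follows from the term $\rho_0$ alone.

**Remark 3.** The sequence $u_k$ increases and $u_k'$ decreases. Hence, for $k\ge2$, the minimum in (14) equals $u_k$ exactly when $u_k'\le u_k\le u_{k-2}'$, that is, when

$$1\le(\beta/\beta_0-1)\big(k(2\beta+1)+1\big)\le\frac{k+1}{k-1}.$$

This holds on a nondegenerate interval of $\beta$ for each $k$, so every even moment is needed for some pair of classes. The first four regimes for $\beta_0=1$, with rounded endpoints, are shown below.

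| Range of $\beta$ | $(2\beta+1)\tau$ |
|---|---|
| $1.356$ to $2$ | $1-\beta/2$ |
| $1.133$ to $1.356$ | $2\beta/(4\beta+3)$ |
| $1.119$ to $1.133$ | $2-3\beta/2$ |
| $1.074$ to $1.119$ | $4\beta/(8\beta+5)$ |

The question of Cai, Low and Ma (2014) concerns the full range $[\beta_0,2\beta_0]$, and is an endpoint case of the tradeoff.

**Corollary 2.** *Among bands whose width is $O((\log n/n)^{\beta/(2\beta+1)})$ over $\Lambda(\beta,M_0)$, uniformly in $\beta\in[\beta_0,2\beta_0]$, the smallest tolerance over the union of these classes is of order $1/\log n$ under both criteria.*

### 4.3 The Size of the Exceptional Set

**Theorem 5.** *For every $\beta$-adaptive sequence of bands and every $d<d^*$, there is an $f\in\Lambda(\beta_0,M_0)$ for which $\{t:\operatorname{cov}(f,t)=0\}$ has Hausdorff dimension at least $d$.*

For example, the critical dimension is $5/6$ when $\beta_0=1$ and $\beta=3/2$.

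## 5 Conclusion and Discussion

A lower bound that perturbs a single smooth function produces the term $\rho_0$, and a chi-squared statistic is the natural response to it. This suffices for constant or logarithmic tolerances. At polynomial tolerances, the smoother class is rich enough to conceal the low order moments of a perturbation. Higher moments then determine both the best procedure and the best width.

Since (12) has constant width, variable width gives no improvement in the order of $W_n(\xi)$. The results also show that the two criteria (2) and (3) have the same cost at every tolerance.

The numerical constants in (12) were chosen to keep the proofs short, and are too conservative for direct use. Sharp constants are not obtained, and those in (7) may deteriorate as $\beta$ approaches $\beta_0$. The Hermite statistics rely on Gaussian errors of known variance. The tradeoff for an unknown error distribution remains open.

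## 6 Proofs

Section 6.1 proves the results of Sections 2 and 3, and Section 6.2 proves those of Section 4.

### 6.1 Proof of Upper Bounds

#### 6.1.1 Preliminary Bounds

*Proof of (8).* Let $I$ be a cell of level at most $J$, and put $q=\lfloor n|I|/D\rfloor\ge1$, using the usual integer part. The first $qD$ design points in $I$ split into $q$ arithmetic progressions of length $D$ and spacing $q/n\ge|I|/(2D)$. Apply Lagrange interpolation on each progression and average. For every polynomial $P$ of degree less than $D$, this gives

$$\sup_IP^2\le\frac{C_D}{n|I|}\sum_{t_i\in I}P(t_i)^2.$$

The first bound in (8) follows. The display also shows that projection on $V_j$, which acts cell by cell, is bounded in the supremum norm. On $I$, the function $f$ is within $M|I|^\beta$ of a Taylor polynomial of degree less than $D$. This gives the second bound. The third follows from the Cauchy–Schwarz inequality, since $\psi_{jl}$ is orthogonal to such polynomials for $j\ge1$. ∎

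*Proof of Proposition 1.* Since $\ell\ge2$, the variable $|\zeta_j|_\ell^\ell$ has mean at most $\ell^{\ell/2}$ and variance at most $(2\ell)^\ell/p_j$. By Chebyshev's inequality, it is at most $2\delta^{-1/2}(2\ell)^{\ell/2}$ except with probability $\delta/p_j$. In that case $|\zeta_j|_\ell\le2\delta^{-1/4}\sqrt\ell$. Now use (10) with $r=\ell$, together with $\xi^{-1/\ell}=e$ and $\sum_j1/p_j\le3$. ∎

*Proof of Proposition 2.* Let $\zeta$ be standard normal. The expansion $H_k(\theta+\zeta)=\sum_r\binom kr\theta^{k-r}H_r(\zeta)$ gives

$$EH_k(\theta+\zeta)=\theta^k,\qquad EH_k(\theta+\zeta)^2=\sum_r\binom kr^2r!\,\theta^{2(k-r)}\le(\theta^2+k)^k. \tag{15}$$

We first find a variable $X\le H_k(\theta+\zeta)$ with

$$EX\ge(\theta/6)^k,\qquad\operatorname{Var}X\le(65k)^k. \tag{16}$$

If $|\theta|\le8\sqrt k$, take $X=H_k(\theta+\zeta)$.

Suppose that $|\theta|>8\sqrt k$. The zeros of $H_k$ are symmetric and lie in $[-2\sqrt k,2\sqrt k]$. Hence $H_k\ge-(4k)^{k/2}\ge-(\theta/4)^k$ everywhere, and $H_k(z)\ge(z^2-4k)^{k/2}\ge(\theta/4)^k$ for $|z|\ge|\theta|/2$. We may therefore take

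$$X=(\theta/4)^k\big(1-2\cdot1\{|\zeta|>|\theta|/2\}\big).$$

Its mean is at least $\frac12(\theta/4)^k\ge(\theta/6)^k$, and its variance is at most $4(\theta/4)^{2k}e^{-\theta^2/8}\le k^k$. This proves (16).

Suppose that the order $k$ gives a value below $x$ in (11). Since $\omega_j\le\sigma_j\xi^{-1/k}|\theta_j|_k$, this implies both

$$T_{jk}<(|\theta_j|_k/9)^k\le\tfrac12(|\theta_j|_k/6)^k\qquad\text{and}\qquad|\theta_j|_k>9c_{jk}\,\omega_j/x .$$

Apply (16) to each coordinate. By Chebyshev's inequality, the probability of this event is at most

$$\frac{4(65k)^k}{p_j(|\theta_j|_k/6)^{2k}}\le4\delta\,(4/9)^k(x/\omega_j)^{2k}.$$

The proposition follows because $\sum_{k=2,4,\dots}4(4/9)^k=64/65$. ∎

#### 6.1.2 Proof of Theorem 1

Step 1° proves coverage. Step 2° bounds the expected cost of one level, and the remaining steps sum these costs.

1°. The function

$$G=\sum_{j\text{ kept}}G_j[\zeta_j]+\sum_{j\text{ dropped}}G_j[\theta_j]$$

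dominates $|\hat f-f_J|$. For $f$ in the stated class, (8) gives $\omega_j\le\sigma_j|\theta_j|_\infty\le b_j$. Put

$$v_j=\min(s_j,\omega_j),\qquad V=\sum_jv_j,\qquad Z=\sum_j\omega_j1\{\hat\omega_j<v_j\}.$$

Proposition 2 gives $EZ\le\delta V$.

If $\hat\omega_j\ge v_j$, then $\hat v_j\ge v_j$. If such a level is dropped, then $v_j\le\hat v_j<s_j$, so $\omega_j=v_j\le\hat v_j$. Consequently

$$\sum_{j\text{ kept}}s_j+\sum_{j\text{ dropped}}\omega_j\le\sum_j\hat v_j+Z,\qquad\sum_j\hat v_j\ge V-Z. \tag{17}$$

With probability at least $1-2\delta$ we have $Z\le V/2$, and hence $Z\le\sum_j\hat v_j$. Together with Proposition 1, this shows that with probability at least $1-\alpha$,

$$\sum_{j\text{ kept}}\|G_j[\zeta_j]\|_{(\xi)}+\sum_{j\text{ dropped}}\omega_j\le2\sum_j\hat v_j. \tag{18}$$

On this event $\|G\|_{(\xi)}\le2\sum_j\hat v_j$, so $\|\hat f-f\|_{(\xi)}\le\hat w$ by (8). Both criteria now follow from (9).

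The set $\{G>2\sum_j\hat v_j\}$ is a union of cells, each of measure at least $1/n$. When $\xi=1/n$ it must be empty, and the entire function is covered.

2°. Let $f\in\Lambda(\beta,M)$. By Jensen's inequality and (15),

$$E(T_{jk})_+^{1/k}\le\big(ET_{jk}+(\operatorname{Var}T_{jk})^{1/2}\big)^{1/k}\le2|\theta_j|_\infty+\sqrt k\,p_j^{-1/(2k)}.$$

Thus (8) gives $E\hat v_j\le Cv(2^j)$ for $j\ge1$, where

$$v(m)=\min\Big\{(m\ell/n)^{1/2},\ m^{-\beta_0},\ \min_{k\ge2}\big(B_k(m)+S_k(m)\big)\Big\}, \tag{19}$$

$$B_k(m)=\xi^{-1/k}m^{-\beta},\qquad S_k(m)=(km/n)^{1/2}(\xi^2m)^{-1/(2k)}.$$

Write $R=R_n(\xi)$. Level zero contributes at most $C(\ell/n)^{1/2}\le CR$. Also $2^{-J\beta_0}\le Cn^{-\beta_0}\le CR$, because $\beta_0>1/4$. It remains to show that $\sum_mv(m)\le CR$, where $m$ runs through the powers of two.

The function $B_k$ decays as $m^{-\beta}$, and $S_k$ grows at least as fast as $m^{1/4}$. Their sums over a range of $m$ are therefore bounded by constant multiples of their values at the lower and upper endpoints, respectively.

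3°. Suppose that $\xi<\xi_0$. Put $\lambda=\log(e\xi_0/\xi)$ and $m_*=(n/\lambda)^{1/(2\beta_0+1)}$, so that $R=m_*^{-\beta_0}=(m_*\lambda/n)^{1/2}$. The first entry of (19) handles $m\le m_*/\ell$, and the second handles $m\ge m_*$.

For the intermediate levels, fix $K>\max\{1,(2\beta_0+1)/(\beta-\beta_0)\}$ and take the least even $k\ge K\lambda$. Since $\xi^2m_*\ge e^{-3\lambda}$, we have $S_k(m_*)\le CR$. Moreover,

$$B_k(m_*/\ell)\le n^{1/K}(\log n)^\beta m_*^{-(\beta-\beta_0)}R\le CR .$$

4°. From now on $\xi\ge\xi_0$. The numbers $m_k=m_k(R)$ from (4) are nonincreasing in $k$. The second entry of (19) handles $m>m_0=R^{-1/\beta_0}$, and that entry will not be used again.

If the range $m_{k+2}<m\le m_k$ is nonempty, then $m_{k+2}<m_0$, and so $B_{k+2}(m_{k+2})=R$. Since $R\ge\rho_k$, equation (4) gives $S_{k+2}(m_k)\le\sqrt{k+2}\,R$. Hence, for any fixed even $K$, the levels $m>m_K$ contribute at most $C_KR$. The remaining levels satisfy

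$$m\le m_K\le R^{-1/\beta}\xi^{-1/(K\beta)}. \tag{20}$$

5°. Let $u_\infty=\beta/(2\beta+1)$, the increasing limit of $u_k$. By (5), $\rho_k'\ge N_0^{-\beta_0-e_k(\beta_0)}$. We can thus fix $k_1\ge2$ such that $\rho'_{k_1}/N^{-\beta}$ exceeds a fixed positive power of $n$. Fix also $u\in(u_{k_1},u_\infty)$.

If $\xi<N^{-u}$, then $\rho''_{k_1}/N^{-\beta}$ also exceeds such a power. Hence $R\ge N^{-\beta}n^\varepsilon$ for a fixed $\varepsilon>0$, and (20) gives

$$\frac{m_K\ell}{nR^2}\le n^{-2\varepsilon+1/(K\beta)}\log n.$$

For large $K$ this is bounded, and the first entry of (19) handles the remaining levels.

6°. Finally, let $\xi\ge N^{-u}$. This step uses only that $u<u_\infty$. Put $\tilde N=(n/\ell)^{1/(2\beta+1)}$ and

$$r=\tilde N^{-\beta}=(\tilde N\ell/n)^{1/2}\le R.$$

The first entry of (19) handles $m\le e\tilde N$. By (20), the other remaining levels have the form $m=\tilde Ne^y$ with $1\le y\le\ell/(K\beta)$.

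Fix $u'\in(u,u_\infty)$, so that $\log m\ge\ell/u'$ for large $n$. Put $\eta=2/K$. Since $\eta\ell/(\beta y)\ge2$, there is an even $k$ with

$$(1+\eta)\frac{\ell}{\beta y}\le k\le(1+2\eta)\frac{\ell}{\beta y}.$$

For this $k$,

$$\frac{B_k(m)}r=e^{\ell/k-\beta y}\le\exp\Big(-\frac{\eta\beta y}{1+\eta}\Big),$$

$$\frac{S_k(m)}r=\Big(\frac k\ell\Big)^{1/2}\exp\Big(\frac y2-\frac{\log m-2\ell}{2k}\Big)\le C\exp\Big(\frac y2\Big[1-\frac{\beta(1/u'-2)}{1+2\eta}\Big]\Big).$$

Now $\beta(1/u'-2)>\beta(1/u_\infty-2)=1$, so the bracket is negative for large $K$. Therefore

$$\min_k\big(B_k(m)+S_k(m)\big)\le Cr\,(m/\tilde N)^{-c}\qquad\text{for }e\tilde N\le m\le\tilde N\xi^{-1/(K\beta)}. \tag{21}$$

These terms sum to at most $Cr$. ∎

#### 6.1.3 Proof of Theorem 2

Take $D\ge\beta$, write $R=R_n(\xi)$, and let $J'$ be the largest integer with $2^{J'}\le R^{-1/\beta_0}$. For large $n$ we have $J'\le J$ and $2^{J'}\ge N_0/2$. Run the construction on the levels $j\le J'$, with tolerance $\xi/6$ and with every $b_j=\infty$. Put $\tilde w=2\sum_{j\le J'}\hat v_j$.

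Step 1° above now applies to every $f$. It gives a function $G\ge|\hat f-f_{J'}|$, constant on the cells of level $J'$, such that $\mu\{G>\tilde w\}<\xi/6$ with probability at least $1-\alpha$.

On the two outermost cells at each end, put $L=U=0$. For any other cell $I$ of level $J'$, let $I^*$ be the union of $I$ and its two neighbors on each side. Let $Q_I$ be a best uniform approximation to $\hat f$ on $I^*$ by a polynomial of degree less than $\beta_0$, and let $\Delta_I$ be its error. On $I$ use the band

$$Q_I\pm3(\tilde w+\Delta_I).$$

1°. Suppose that $G\le\tilde w$ on $I^*$. Put $g=f-Q_I$, which belongs to $\mathcal F_{\beta_0}$, and $B=\tilde w+\Delta_I$. The functions $f$ and $f_{J'}$ have the same average over the design points of each cell. Hence the five cell averages of $g$ in $I^*$ lie in $[-B,B]$.

If $g$ is monotone, it follows that $|g|\le B$ on $I$. If $g$ is convex, Jensen's inequality in the two outer cells shows that $g\le B$ on the three middle cells. Some $t_0\in I$ has $g(t_0)\ge-B$, and then, for $t\in I$,

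$$g(t)\ge2g(t_0)-g(2t_0-t)\ge-3B.$$

In both cases $f$ is covered on $I$. Thus, with probability at least $1-\alpha$, $NC\le5\xi/6+4\cdot2^{-J'}$. This is at most $\xi$ for large $n$, since $2^{-J'}\le2\xi_0^2$.

2°. Let $f\in\mathcal G$. Steps 4° to 6° above did not use $b_j$ for $2^j\le R^{-1/\beta_0}$, and replacing $\xi$ by $\xi/6$ changes (19) by a bounded factor. Hence $E\tilde w\le CR$. By (8) and Taylor's theorem,

$$\sum_I|I|\Delta_I\le5\int G+C2^{-J'\beta_0}\le5\int G+CR.$$

To bound $E\int G$, use (10) with $r=1$ and note that

$$\sigma_j|\theta_j|_1\le\omega_j,\qquad\sigma_j|\zeta_j|_1\le s_j+\sigma_j(|\zeta_j|_1-2)_+,\qquad E(|\zeta_j|_1-2)_+\le\operatorname{Var}|\zeta_j|_1\le1/p_j.$$

The first part of (17) gives $E\int G\le E\sum_j\hat v_j+EZ+Cn^{-1/2}$. The second part gives $EZ\le\delta V\le E\sum_j\hat v_j$. Hence $E\int G\le CR$. ∎

#### 6.1.4 Proof of Theorem 3

We first restate the definition (13). For $0<\gamma<1/2$, consider the system

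$$1<x<\beta/\beta_0,\qquad k\beta(x-1)<\gamma x,\qquad x(k+1+2\gamma)>k+2. \tag{22}$$

The last inequality says that $x>x_k:=(k+2)/(k+1+2\gamma)$, and $x_k>1$. For given $k$, a solution therefore exists exactly when $x_k<\beta/\beta_0$ and $k\beta(1-1/x_k)<\gamma$. These two conditions say that $\gamma$ exceeds both entries in (13). Thus (22) has a solution $(k,x)$ if and only if $\gamma>\gamma^*$.

Fix $0<\gamma<\gamma'<\gamma^*$ with $1-\gamma<d$, and take $D\ge\beta$. In (12), compute $s_j$ with tolerance $1/n$. Compute $\hat\omega_j$, and define $\omega_j$, with the tolerance

$$\xi_j=1/n\ \text{ if }2^j\le N^{1/2},\qquad\xi_j=2^{-j\gamma}\ \text{ otherwise}.$$

1°. The proof of (18) is unchanged, and the norms of the noise terms are now supremum norms. By (9), $G_j[\theta_j]\le\omega_j$ outside a nonrandom set $A_{nj}$ of measure less than $\xi_j$. This set is empty if $2^j\le N^{1/2}$. Otherwise it is a union of at most $2^{j(1-\gamma)}$ cells of level $j$.

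At every point outside $\bigcup_jA_{nj}$, the coverage probability is at least $1-\alpha$. The exceptional set is therefore contained in $\limsup_n\bigcup_jA_{nj}$. Since $n$ runs through the powers of two,

$$\sum_n\ \sum_{2^j>N^{1/2}}2^{j(1-\gamma)}2^{-jd}<\infty.$$

Hence the exceptional set has $d$-dimensional Hausdorff measure zero.

2°. For the width, fix $u\in(\gamma,u_\infty)$, and let $\tilde N$, $r$ and $K$ be those of step 6° in Section 6.1.2 for $\xi=N^{-u}$. Then $r\asymp(\log n/n)^{\beta/(2\beta+1)}$. The levels $m\le e\tilde N$ contribute $O(r)$ through $s_j$, and the levels $m\ge N^{\beta/\beta_0}$ do so through $b_j$.

For small fixed $\varepsilon>0$, the levels $e\tilde N<m\le N^{1+\varepsilon}$ satisfy $m^{-\gamma}\ge N^{-u}$ and lie in the range of (21). Since $B_k$ and $S_k$ decrease in $\xi$, these levels contribute $O(r)$.

It remains to treat $m=N^x$ with $1+\varepsilon<x<\beta/\beta_0$. Let $k$ be the largest even integer with $k\beta(x-1)<\gamma'x$. It is bounded in terms of $\varepsilon$. By its maximality, and because (22) has no solution for $\gamma'$,

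$$(k+2)\beta(x-1)\ge\gamma'x,\qquad x(k+1+2\gamma')\le k+2.$$

These inequalities give $B_{k+2}(m)+S_{k+2}(m)\le CN^{-\beta}$ at tolerance $m^{-\gamma'}$. At tolerance $m^{-\gamma}$, both terms are smaller by the factor $m^{-(\gamma'-\gamma)/(k+2)}$. Their sum over these levels is therefore $O(r)$. ∎

### 6.2 Proof of Lower Bounds

#### 6.2.1 Two Lemmas

Fix an infinitely differentiable $g:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$ and equals one on $[0.05,0.95]$. For $m\le n/2$ put $g_l(t)=g(mt-l+1)$, and for a fixed function $h$ put

$$f_\vartheta=h+\sum_{l=1}^m\vartheta_lg_l .$$

By scaling,

$$f_\vartheta-h\in\Lambda\big(b,\,Cm^b\max_l|\vartheta_l|\big),\qquad b\in\{\beta_0,\beta\}. \tag{23}$$

Given laws $\nu_0,\nu_1$ on $[-A,A]$, let $P_0,P_1$ describe the experiments in which the $\vartheta_l$ are drawn independently from $\nu_0$ and $\nu_1$, respectively. Distances between $P_0$ and $P_1$ refer to the laws of the data. With $\|g_l\|^2=\langle g_l,g_l\rangle$, the statistics

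$$z_l=\langle y-h,g_l\rangle/\|g_l\|\sim N(\vartheta_l\|g_l\|,1)$$

are independent and sufficient. Their means are bounded in absolute value by

$$s=A(2n/m)^{1/2}.$$

The first lemma hides a fraction $2\pi$ of large bumps among small ones.

**Lemma 1.** *Let $k\ge0$ be even, let $0<a\le A$, and let $\nu_*$ be a symmetric law on $[-A,A]$. Suppose that $2(k+1)\pi(kA/a)^k\le1$, with $0^0=1$. Then there are a law $\nu_0$ on $[-a,a]$, concentrated at zero if $k=0$, and a law $\nu_1\ge2\pi\nu_*$ on $[-A,A]$ such that*

$$\chi^2(P_1,P_0)\le\exp\big(C_k\,m\pi^2s^{2k+4}e^{3s^2/2}\big)-1.$$

*Proof.* Let $x_0,\dots,x_k$ be equally spaced from $-a$ to $a$, with $x_0=0$ if $k=0$. Their Lagrange polynomials $\varphi_i$ are bounded by $(kA/a)^k$ on $[-A,A]$. Let $\nu_0$ be uniform on these nodes, and set

$$\nu_1=\nu_0+2\pi\Big(\nu_*-\sum_i\Big(\int\varphi_i\,d\nu_*\Big)\delta_{x_i}\Big).$$

The assumption makes $\nu_1$ a probability measure that dominates $2\pi\nu_*$.

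Let $\Delta_r$ be the difference between the $r$th moments of $\nu_1$ and $\nu_0$. It vanishes for $r\le k$ by interpolation, and for $r=k+1$ by symmetry. For larger $r$, $|\Delta_r|\le C_k\pi A^r$.

Let $q_0,q_1$ be the two densities of $z_l$, and let $\phi$ be the standard normal density. Symmetry of $\nu_0$ gives $q_0\ge e^{-s^2/2}\phi$. Expanding in Hermite polynomials,

$$\int\frac{(q_1-q_0)^2}{q_0}\le e^{s^2/2}\sum_{r\ge k+2}\frac{\|g_l\|^{2r}\Delta_r^2}{r!}\le C_k\pi^2s^{2k+4}e^{3s^2/2}.$$

The lemma follows because $1+\chi^2$ is multiplicative over cells. ∎

The second lemma shows that a band cannot avoid the large bumps by varying its width.

**Lemma 2.** *Suppose that $\nu_1$ gives mass at least $\pi$ to each of $\pm A$, and put $q=\pi e^{-4s(1+s)}$. Assume that $q>2\xi$, that $mq$ exceeds a sufficiently large constant depending on $\alpha$, and that the total variation distance between $P_0$ and $P_1$ is at most $(1-\alpha)/2$. Then any band satisfying (2) or (3) over $\{f_\vartheta:\max_l|\vartheta_l|\le A\}$ has*

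$$E_0\int(U-L)\ge(1-\alpha)A/40.$$

*Proof.* Work under $P_1$. Call a cell good if $|z_l|\le2+s$. Each cell is good with probability at least $0.954$, so at least $0.95m$ cells are good except with probability $C/m$.

Given the data, the $\vartheta_l$ are independent. In a good cell, the likelihood ratio of any two amplitudes is at least $e^{-4s(1+s)}$. Each of $\pm A$ therefore has posterior probability at least $q$.

Let $\mathcal E=\{\int(U-L)\le A/10\}$. On $\mathcal E$, the width exceeds $A$ on a set of measure at most $0.1$. At every other point, at least one of $h(t)\pm A$ is at distance at least $A/2$ from the band. Let $\mu_l^\pm$ be the measure of the set of $t$ with $g_l(t)=1$ at which $h(t)\pm A$ has this property. Put

$$X=\sum_{l\text{ good}}\big(\mu_l^+1\{\vartheta_l=A\}+\mu_l^-1\{\vartheta_l=-A\}\big).$$

If $\mathcal E$ occurs and at least $0.95m$ cells are good, then

$$E(X\mid y)\ge q(0.95\cdot0.9-0.1)\ge3q/4,\qquad\operatorname{Var}(X\mid y)\le E(X\mid y)/m.$$

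Hence $X\ge q/2>\xi$ except with conditional probability $12/(mq)$. On $\mathcal E$ we have $NC\ge X$ and $RE\ge5X$. Either criterion thus implies

$$P_1(\mathcal E)\le\alpha+C/(mq)\le\alpha+(1-\alpha)/4.$$

It follows that $P_0(\mathcal E^c)\ge(1-\alpha)/4$, which proves the lemma. ∎

#### 6.2.2 Proof of Theorem 4

Take $h=0$ for Lipschitz classes, and $h(t)=Mt^{\beta_0}/4$ under a shape constraint. In each construction below, $Am^{\beta_0}\le Cc$ and $\nu_0$ is supported in $[-Ccm^{-\beta},Ccm^{-\beta}]$, where $c$ is a small constant. By (23), all the functions $f_\vartheta$ then belong to the class over which coverage is required. Those drawn under $P_0$ also belong to the class over which width is evaluated. It suffices to check the conditions of Lemma 2. We always take $\nu_*$ uniform on $\{-A,A\}$.

1°. Take $m=\lceil(n/\ell)^{1/(2\beta+1)}\rceil$, $A=cm^{-\beta}$ and $\nu_0=\nu_1=\nu_*$. Then $s^2\le2c^2\ell$, so $q\ge\frac12\xi^{Cc}$. Because $1/n\le\xi\le1/8$, a small $c$ gives $q>2\xi$ and $mq\to\infty$. This proves the lower bound of order $(\ell/n)^{\beta/(2\beta+1)}$.

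2°. Let $\xi\ge\xi_0$. We first reduce the set of orders $k$ that must be considered. By (5),

$$\rho_k'\ge N_0^{-\beta_0-e_k(\beta_0)},\qquad\rho_k''\le N^{-\beta}n^{e_k(\beta)/u_2}.$$

Hence there is a fixed $k_0\ge2$ with $\rho_{k_0}=\rho_{k_0}''$. Also, $\max(\rho_k'',N^{-\beta})$ is nonincreasing in $k$. In view of step 1°, we may assume that $k\le k_0$. For $k\ge2$ we may assume that $\xi\le N^{-u_2}$, since otherwise $\rho_k\le N^{-\beta}$. Finally, we may assume that $\rho_k\ge\rho_0$.

Write $\bar m_k=m_k(\rho_k)$. Equation (4) is equivalent to

$$(\xi^2n\rho_k^2)^{k+2}=(\xi^2\bar m_k)^{k+1}.$$

All the $\rho_k$ are at most $N_0^{-\beta_0}$, so $\xi^2\bar m_0\ge\xi^2N_0\ge1$. The display and $\rho_k\ge\rho_0$ now give $\xi^2\bar m_k\ge1$. Moreover, $\bar m_k\ge\rho_k^{-1/\beta}\to\infty$. From (4) and $\rho_k\le\bar m_k^{-\beta_0}$ we get $\bar m_k^{2\beta_0+1/2}\le n$, so $\bar m_k=o(n)$.

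Apply Lemma 1 with $m=\lceil\bar m_k\rceil$, $A=c\rho_k$ and $\pi=4\xi$. For $k\ge2$ take

$$a=k\big(8(k+1)\xi\big)^{1/k}A,$$

which is at most $A$ for large $n$. The definition of $m_k(\cdot)$ gives the required bounds on $A$ and $a$. By (4),

$$s^2\le2c^2(\xi^2\bar m_k)^{-1/(k+2)}\le2c^2,\qquad m\pi^2s^{2k+4}\le Cc^{2k+4}.$$

For small $c$, the total variation distance is small and $q>2\xi$. Also $mq\ge2m\xi\ge2\sqrt m\to\infty$. Lemma 2 gives the lower bound of order $\rho_k$.

3°. Let $\xi<\xi_0$ and $\lambda=\log(e\xi_0/\xi)\le1+\log n$. Apply Lemma 1 with $k=0$ and

$$m=\lceil(n/\lambda)^{1/(2\beta_0+1)}\rceil,\qquad A=cm^{-\beta_0},\qquad\pi=\xi_0e^{-c\lambda}.$$

Then $s^2\le2c^2\lambda$ and $m\xi_0^2\le2$. For small $c$,

$$m\pi^2s^4e^{3s^2/2}\le Ce^{-c\lambda},\qquad q\ge\xi_0e^{-8c\lambda},\qquad mq\to\infty.$$

Since $\xi=\xi_0e^{1-\lambda}$, Lemma 2 applies once $\lambda$ exceeds a constant $\lambda_0$, and it gives the required bound. If $\lambda\le\lambda_0$, the band also has tolerance $\xi_0$. Step 2° with $k=0$ then gives a bound of order $N_0^{-\beta_0}\asymp R_n(\xi)$. ∎

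#### 6.2.3 Proofs of the Corollaries

Write $\xi=N^{-u}$. By (4) and (5), $\rho_k'\le N^{-\beta}$ if and only if $u\le u_k'$. For $k\ge2$, $\rho_k''\le N^{-\beta}$ if and only if $u\le u_k$. Violating either inequality by a fixed amount increases the corresponding term by a power of $n$. Since $n^{-\tau}\ge\xi_0$, Corollary 1 follows from (7) and the monotonicity of $W_n$.

For Corollary 2, take $D\ge2\beta_0$ and $\xi=1/\log n$. Then $\rho_0=(\log n/n)^{2\beta_0/(4\beta_0+1)}$, and $\rho_k\le N^{-\beta}$ for all $k\ge2$ when $n$ is large. Steps 2°, 4° and 6° of Section 6.1.2 apply with $u=\beta_0/(4\beta_0+2)$. These steps allow $\beta=\beta_0$, and their constants are uniform over $\beta\in[\beta_0,2\beta_0]$. This proves attainability.

Conversely, suppose that $\xi\log n\to0$ along a subsequence. Theorem 4 with $\beta=2\beta_0$ then shows that the width is of larger order than allowed. ∎

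#### 6.2.4 Proof of Theorem 5

We superpose perturbations designed for a sparse sequence of sample sizes. The points that lie under a large bump at every stage are studied by the size-biasing method of Kahane and Peyrière (1976). We use the following form of the energy method (Falconer, 2003, Theorem 4.13). If a Borel set carries a nonzero finite measure $\varrho$ with $\iint|t-t'|^{-d}\,d\varrho\,d\varrho<\infty$, then its Hausdorff dimension is at least $d$. We may assume that $d>0$.

1°. Choose $\gamma^*<\gamma<\gamma'<\min(1/2,1-d)$ and a solution $(k,x)$ of (22) for $\gamma$. For a sample size $n$, put

$$m=\lceil N^x\rceil,\qquad\pi=m^{-\gamma},\qquad a=m^{-\beta},\qquad A=N^{-\beta+\eta}.$$

Here $m=o(n)$, because $x<\min(2,4\beta)\le2\beta+1$. By (22), a small $\eta>0$ makes each of

$$Am^{\beta_0},\qquad\pi(A/a)^k,\qquad s,\qquad m\pi^2s^{2k+4}$$

tend to zero. Apply Lemma 1 with $\nu_*$ uniform on the interval $[-A,A]$. To draw an amplitude from $\nu_1$, first *mark* the cell with probability $2\pi$. Draw from $\nu_*$ if the cell is marked, and from the normalized remainder $\nu_1-2\pi\nu_*$ otherwise.

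Along a sequence $n_1<n_2<\cdots$, draw independent layers $f^{(i)}=\sum_l\vartheta_l^{(i)}g_l^{(i)}$ in this way, and let $f=\sum_if^{(i)}$. By (23), the sum of the first $i-1$ layers and a layer drawn from $\nu_0$ lies in $\Lambda(\beta,M_i)$, where $M_i$ depends only on $n_1,\dots,n_{i-1}$. We can therefore choose the $n_i$ successively so that:

- $\sum_iA_im_i^{\beta_0}$ is small enough that $f\in\Lambda(\beta_0,M_0)$ always;
- $\sum_{i'>i}A_{i'}\le1/n_i$ and $\prod_{i'\le i}m_{i'}^\gamma\le m_i^{\gamma'}$;
- at sample size $n_i$, the expected length at every point is at most $A_i/i$ over $\Lambda(\beta,M_i)$.

2°. Let $Y_i(t)$ equal $\prod_{i'\le i}(2\pi_{i'})^{-1}$ if the cell of $t$ is marked in each of the first $i$ layers, and zero otherwise. The measures $Y_i(t)\,dt$ form a nonnegative martingale. They converge weakly almost surely to a random measure $\varrho$.

Two points can share a cell of layer $i$ only if $m_i\le|t-t'|^{-1}$. Hence

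$$E\,Y_i(t)Y_i(t')\le|t-t'|^{-\gamma'}.$$

The total masses are thus bounded in $L_2$, so $E\varrho[0,1]=1$. Since $d+\gamma'<1$, lower semicontinuity and Fatou's lemma show that the $d$-energy of $\varrho$ is almost surely finite.

Define a joint law $Q$ of the layers and a point $t$ by $E_QF=E\int F\,d\varrho(t)$. Let $F$ be a bounded function of the first $i$ layers times a continuous function of $t$. The martingale property gives $E_QF=E\int FY_i(t)\,dt$. Therefore, under $Q$, the point $t$ is uniform and the amplitudes are independent given $t$. Those of the cells containing $t$ have law $\nu_*$, and all others have law $\nu_1$.

3°. Under $Q$, condition on $t$, on all layers other than the $i$th, and on the amplitude $\vartheta$ of the cell of $t$ in layer $i$. Put $h=\sum_{i'<i}f^{(i')}$. The conditional law of the data at sample size $n_i$ is within $o(1)$ of $P_0$ in total variation, uniformly in the conditioning variables. Indeed, the later layers contribute at most $n_i^{-1/2}$, the cell of $t$ contributes $O(s)$, and the bound in Lemma 1 handles the other cells.

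The law $P_0$ does not depend on $\vartheta$, and under it the expected length at $t$ is at most $A_i/i$. The value $f(t)$ is within $1/n_i$ of $h(t)+\vartheta g(\{m_it\})$, where braces denote the fractional part. Average over the uniform variable $\vartheta$, and then over $t$. This gives

$$E_Q\,P_f\big(L_{n_i}(t)\le f(t)\le U_{n_i}(t)\big)\le o(1)+\int_0^1\min\Big\{1,\frac{A_i/i+2/n_i}{2A_i\,g(v)}\Big\}dv.$$

The right side tends to zero, because $n_iA_i\to\infty$ and $g>0$ on $(0,1)$. By Fatou's lemma, $\operatorname{cov}(f,t)=0$ holds $Q$-almost surely.

Thus, for some realization of $f$, the measure $\varrho$ is nonzero, has finite $d$-energy, and is carried by $\{t:\operatorname{cov}(f,t)=0\}$. The energy method completes the proof. ∎
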